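# Multilevel Primal-Dual Approximation for Multi-stage Stochastic Optimization: Optimal Dependence on the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex $T$-stage stochastic programs with conic constraints and arbitrarily dependent data. To find an $\epsilon$-solution, the dynamic stochastic approximation (DSA) method of Lan and Zhou uses $(CT^2/\epsilon^2)^{T-1}$ samples for convex costs and $(CT/\epsilon)^{T-1}$ samples for strongly convex costs. We give a multilevel primal-dual method that uses $(C/\epsilon^2)^{T-1}$ and $(C/(T\epsilon))^{T-1}$ samples in expectation, where $C$ depends neither on $T$ nor on the dimension. This removes a factor $T^{2(T-1)}$ from both bounds without assuming smoothness. Under strong convexity, the required branching per stage even decreases as stages are added. Matching lower bounds determine the best attainable accuracy up to absolute constant factors, simultaneously for all horizons and all sample budgets.

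## 1 Introduction

In multi-stage stochastic optimization, decisions alternate with observations of random data. We consider the conic model of Lan and Zhou [8],

$$
f^*:=\min\{f(x):=h^1(x,c^1)+v^2(x,\xi^{[1]})\ :\ x\in X^1,\ A^1x-b^1\in K^1\}. \tag{1.1}
$$

The value functions are defined by $v^{T+1}\equiv0$ and, for $t=T,\dots,2$,

$$
\begin{aligned}
V^t(u,\xi^{[t]})&:=\min\{h^t(x,c^t)+v^{t+1}(x,\xi^{[t]})\ :\ x\in X^t,\ A^tx-b^t-B^tu\in K^t\},\\
v^t(u,\xi^{[t-1]})&:=\mathbb E[V^t(u,\xi^{[t]})\mid\xi^{[t-1]}].
\end{aligned}\tag{1.2}
$$

The sets $X^t$ are convex and compact, the $K^t$ are closed convex cones, and the $h^t(\cdot,c^t)$ are convex. The data of stage $t$ are $\xi^t=(A^t,b^t,B^t,c^t)$, with $\xi^1$ deterministic, and $\xi^{[t]}=(\xi^1,\dots,\xi^t)$. The distribution is accessed by conditional sampling: one *sample* is one draw of $\xi^{t+1}$ given a history $\xi^{[t]}$. As in [8], a random point $\bar x^1\in X^1$ is an *$\epsilon$-solution* if

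$$
\mathbb E[f(\bar x^1)]-f^*\le\epsilon\qquad\text{and}\qquad\mathbb E[\operatorname{dist}(A^1\bar x^1-b^1,K^1)]\le\epsilon .
$$

The classical approach is sample average approximation (SAA), analyzed by Shapiro [13]. Its errors add up over the stages, so each stage must be resolved to accuracy about $\epsilon/T$. Reaiche [10] showed that SAA cannot avoid the resulting horizon-dependent factor. Stochastic dual dynamic programming can have iteration complexity polynomial in $T$ (Leclère [9]), but it needs stagewise independence, and that bound is exponential in the state dimension. Şen, Hu and Kuhn [12] obtained multilevel Monte Carlo bounds for nested conditional expectations with given integrands, a model without recourse subproblems.

For the general problem (1.1), the DSA method [8] gives dimension-free guarantees. It computes approximate subgradients of the value functions recursively, and it also allots an error $\epsilon/T$ to each stage. More recently, Zhang and Jaillet [15] and, for packing problems, Cetin, Chen and Goldberg [5] ran stochastic gradient methods in the space of policies, evaluating the iterates on demand. For total error $\epsilon$, the bound in [15] is $O(T\min\{e^{CT^2/\epsilon^2},(CT/\epsilon)^{2T}\})$. This improves on DSA when $\epsilon$ grows with $T$, but it keeps the factor $T^{2T}$ at fixed accuracy.

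We show that this factor is unnecessary, and we identify the correct dependence on $T$. Let $D$ bound the radii of the sets $X^t$, let $M$ bound $\|B^t\|$ times the size of the Lagrange multipliers, and let $\mu$ be the modulus of strong convexity. The numbers of samples compare as follows.

| costs | DSA [8, Theorem 22] | Theorems 5 and 6 | lower bound, Theorem 9 |
|---|---|---|---|
| convex | $\big(\frac{C\,T^2M^2D^2}{\epsilon^2}\big)^{T-1}$ | $15\big(\frac{60M^2D^2}{\epsilon^2}\big)^{T-1}$ | $\frac12\big\lfloor\frac{M^2D^2}{4\epsilon^2}\big\rfloor^{T-1}$ |
| strongly convex | $\big(\frac{C\,TM^2}{\mu\epsilon}\big)^{T-1}$ | $15\big(\frac{267M^2}{T\mu\epsilon}\big)^{T-1}$ | $\frac12\big\lfloor\frac{M^2}{16T\mu\epsilon}\big\rfloor^{T-1}$ |

Our two upper bounds hold for $\epsilon\le2MD$ and $\epsilon\le18M^2/(T\mu)$, respectively, and Corollary 10 covers all regimes. For a given budget, the error guarantee of DSA improves by a factor of order $T$ in the convex case and $T^2$ in the strongly convex case. The last column shows that the exponents of $\epsilon$ in [8] cannot be lowered by any dimension-free method, and that only an absolute constant in the error remains to be gained.

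The method builds on several known ideas:

- the primal-dual iteration of Chambolle and Pock [6], run on policies in the on-demand manner of [5, 15];
- telescoping estimators from multilevel Monte Carlo [7, 11], applied along the iterates as in multilevel Picard schemes [2] and multi-iteration estimators [3];
- a proximal term centered at an anchor point, as in variance reduction for saddle point problems [1, 4].

The new element is a matched choice of anchor and sampling rates. The anchor is a moving average of the dual iterates, and its increments are resampled at rates that grow geometrically with their age. The sampling variance is then absorbed entirely by negative terms in the primal-dual estimate. Older increments are cheaper to recompute, so the recursion tree stays small.

Section 2 presents the method and treats convex costs. Section 3 treats strongly convex costs, Section 4 proves the lower bounds, and Section 5 concludes.

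### 1.1 Notation and terminology

Norms are Euclidean, and $K^t_*$ is the dual cone of $K^t$. We set $B^1=0$ and $V^1=f^*$. For a random vector $z$, let $|z|:=(\mathbb E\|z\|^2)^{1/2}$. For sequences of random vectors, let $\langle\!\langle y,z\rangle\!\rangle:=\sum_t\mathbb E\langle y^t,z^t\rangle$.

A *policy* is a sequence $x=(x^1,\dots,x^T)$ in which $x^t\in X^t$ is a measurable function of $\xi^{[t]}$. It need not satisfy the conic constraints. A *randomized policy* may also depend on a seed that is independent of the data.

## 2 Multi-stage problems with convex objectives

We first reduce (1.1) to a penalized problem over policies. We then describe the algorithm and prove the estimates that serve both the convex and the strongly convex case.

### 2.1 Value functions and penalized policies

The following assumptions are in force throughout, with known positive constants.

**(A1)** We have $\|x-x_0^t\|\le D_t$ on $X^t$ for a given $x^t_0\in X^t$. Almost surely, $\|A^t\|\le\mathcal A_t$ and $\|B^t\|\le\mathcal B_t$. The function $h^t$ is measurable, and continuous in $x$. Its maximal absolute value over $X^t$ is integrable, and $b^t$ is square integrable.

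**(A2)** For almost every history and every $u\in X^{t-1}$, the problem of stage $t$ is feasible. It has a jointly measurable Lagrange multiplier $y_*^t=y^t_*(u,\xi^{[t]})\in K_*^t$, so that

$$
V^t(u,\xi^{[t]})\le h^t(x,c^t)+v^{t+1}(x,\xi^{[t]})+\langle y_*^t,\ b^t+B^tu-A^tx\rangle\qquad\forall x\in X^t. \tag{2.1}
$$

Moreover, $\|y_*^1\|+1\le Y_1$, and $\mathbb E[\|y_*^t(u,\xi^{[t]})\|^2\mid\xi^{[t-1]}]\le Y_t^2$ for all $u$ and all $t\ge2$.

Strong duality and bounds on the matrices and multipliers also underlie the sample bounds in [8]. We put

$$
M_t:=\mathcal B_tY_t\quad(2\le t\le T),\qquad M_{T+1}:=0,\qquad\Lambda_t^2:=\mathcal A_t^2Y_t^2+M_{t+1}^2 .
$$

The constant called $M_t$ in [8] is likewise obtained as $\mathcal B_t$ times a root-mean-square bound on dual variables. Let $\mu_t\ge0$ be such that $h^t(\cdot,c^t)-\frac{\mu_t}2\|\cdot\|^2$ is convex.

For a randomized policy $x$, define

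$$
(\mathbf Ax)^t:=A^tx^t-B^tx^{t-1},\qquad r_t(x):=\operatorname{dist}\big((\mathbf Ax)^t-b^t,K^t\big),
$$
$$
F(x):=\sum_{t}\mathbb E\,h^t(x^t,c^t),\qquad L(x,y):=F(x)+\langle\!\langle b-\mathbf Ax,y\rangle\!\rangle,
$$
$$
\Phi(x):=F(x)+\sum_tY_t|r_t(x)|,\qquad\Psi_t(x):=\sum_{s\le t}\mathbb E\big[h^s(x^s,c^s)+Y_sr_s(x)\big].
$$

A measurable selection of minimizers in (1.1)–(1.2) gives an optimal policy $x_*$ with $F(x_*)=f^*$ and $r_t(x_*)=0$ for all $t$ (see [14, Chapter 3]). By Moreau's decomposition, for any vector $z$ and any $\rho\ge0$,

$$
\max\{\langle y,-z\rangle:\ y\in K^t_*,\ \|y\|\le\rho\}=\rho\operatorname{dist}(z,K^t). \tag{2.2}
$$

The maximum is attained at a multiple of the projection of $-z$ onto $K^t_*$. Together with the Cauchy–Schwarz inequality, this gives

$$
\Phi(x)=\max\{L(x,y):\ y^t\in K_*^t\text{ a.s. and }|y^t|\le Y_t\text{ for all }t\}. \tag{2.3}
$$

**Lemma 1.** *Every randomized policy $x$ satisfies*

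$$
f^*+\mathbb E\,r_1(x)\le\mathbb E[f(x^1)+Y_1r_1(x)]\le\Phi(x).
$$

*In particular, $x^1$ is an $\epsilon$-solution whenever $\Phi(x)\le f^*+\epsilon$. If $\|y_*^t\|\le Y_t$ almost surely for all $t$ and $u$, the same statements hold with $\Psi_T$ in place of $\Phi$.*

*Proof.* By (2.1) with $t=1$ and (2.2), we have $f^*\le f(x^1)+(Y_1-1)r_1(x)$. This gives the first inequality.

For $t\ge2$, apply (2.1) with $u=x^{t-1}$ at the point $x^t$, use (2.2), and take expectations. Since the seed is independent of the data,

$$
\mathbb E\,v^t(x^{t-1},\xi^{[t-1]})\le\mathbb E\,h^t(x^t,c^t)+\mathbb E\,v^{t+1}(x^t,\xi^{[t]})+\mathbb E\big[\|y_*^t(x^{t-1},\xi^{[t]})\|\,r_t(x)\big].
$$

The last term is at most $Y_t|r_t(x)|$. Under the almost sure bound it is at most $Y_t\mathbb E\,r_t(x)$. Sum over $t=2,\dots,T$, add $\mathbb E[h^1(x^1,c^1)+Y_1r_1(x)]$ to both sides, and use $\mathbb E\,r_1\le|r_1|$. ∎

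### 2.2 The MLPD algorithm

The multilevel primal-dual (MLPD) method has the following parameters:

- an integer $N\ge T$, which determines $\theta:=T/N\in(0,1]$;
- weights $w_0=0$, $w_1=1$ and $w_k>0$ for $k\ge2$;
- positive numbers $\kappa_t$, $\eta_t$ and $m_t$;
- closed convex sets $Z^t$ with $0\in Z^t\subseteq K_*^t$. We take $Z^t=K_*^t$ except in Section 3.2.

Define coefficients and sampling rates by

$$
a_0:=1,\qquad a_i:=\theta\quad(i\ge1),\qquad\lambda_i^t:=m_t\,\theta\,a_i(1+\theta)^i .
$$

We will repeatedly use the identity

$$
\sum_{i\ge0}a_i(1+\theta)^{-i}=2. \tag{2.4}
$$

**Procedure** $\mathrm{MLPD}(t,\xi^{[t]};u_1,\dots,u_\ell)$. We call $\ell$ the *length* of the call.

Set $x_{-1}=x_0=x_0^t$ and $y_0=\hat y_0=0$. For $k=1,\dots,\ell$, do the following.

1. Set $\tilde x_k=x_{k-1}+\frac{w_{k-1}}{w_k}(x_{k-1}-x_{k-2})$.

2. Compute
$$
y_k=\operatorname*{argmin}_{y\in Z^t}\Big\{w_k\langle A^t\tilde x_k-b^t-B^tu_k,\,y\rangle+\tfrac{\eta_t}2\|y-y_{k-1}\|^2+\tfrac{\theta\eta_t}2\|y-\hat y_{k-1}\|^2\Big\}.
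$$

3. Set $d_k=y_k-\hat y_{k-1}$ and $\hat y_k=\hat y_{k-1}+\theta d_k$. If $k=\ell$, **return** $(B^t)^\top d_\ell$.

4. If $t=T$, set $G_k=0$. Otherwise, for each $j=1,\dots,k$, draw an independent Poisson number, with mean $\lambda^{t+1}_{k-j}$, of fresh samples $\xi^{t+1}$ given $\xi^{[t]}$. For each sample, call $\mathrm{MLPD}(t+1,\xi^{[t+1]};\tilde x_1,\dots,\tilde x_j)$ with fresh randomness. Let $g_{kj}$ be the sum of the returned vectors, and set
$$
G_k=\sum_{j=1}^k\frac{a_{k-j}}{\lambda^{t+1}_{k-j}}\,g_{kj}.
$$

5. Compute
$$
x_k=\operatorname*{argmin}_{x\in X^t}\Big\{w_k\big[h^t(x,c^t)+\langle G_k-(A^t)^\top y_k,\,x\rangle\big]+\tfrac{\kappa_tw_k^2}2\|x-x_{k-1}\|^2\Big\}.
$$

The algorithm makes one call at stage 1, of length $N+1$ and with all $u_k=0$. It outputs $\bar x^1=W^{-1}\sum_{k=1}^Nw_kx_k$, where $W:=\sum_{k=1}^Nw_k$.

Steps 2 and 5 are a projection and a proximal step of the same kind as in DSA. Step 4 rests on the following consequence of step 3:

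$$
y_k=d_k+\theta\sum_{j<k}d_j=\sum_{j=1}^ka_{k-j}d_j. \tag{2.5}
$$

A recursive call therefore does not solve the next-stage problem. It only replays the first $j$ iterations at a newly sampled node and reports one term of (2.5).

### 2.3 Basic tools: cost, variance and the primal-dual gap

We begin with the size of the recursion tree.

**Lemma 2.** *The expected number of samples drawn by the algorithm is at most*

$$
e^{2T}\sum_{t=2}^T\prod_{s=2}^tm_s .
$$

*If all $m_t\ge2$, this is at most $2e^{2T}\prod_{t=2}^Tm_t\le15\prod_{t=2}^T(e^2m_t)$.*

*Proof.* Give a call of length $\ell$ the weight $\phi(\ell):=(1+\theta)^{2(\ell-1)}\ge1$. Consider such a call at stage $t-1$. By (2.4), the expected total weight of the calls it launches directly is

$$
\sum_{k<\ell}\sum_{j\le k}\lambda^t_{k-j}\phi(j)
=m_t\theta\sum_{k<\ell}\phi(k)\sum_{i=0}^{k-1}a_i(1+\theta)^{-i}
\le\frac{2m_t\theta\,\phi(\ell)}{(1+\theta)^2-1}\le m_t\,\phi(\ell).
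$$

The initial call has weight $(1+\theta)^{2N}\le e^{2T}$. By induction, the expected total weight of the calls at stage $t$ is at most $e^{2T}m_2\cdots m_t$. Each sample corresponds to exactly one call, and every call has weight at least 1. The second claim follows by summing a geometric series. ∎

For the analysis, we extend the output to a randomized policy. Let $\xi^{[T]}$ be a realization of the data, independent of the algorithm. After the call at stage 1, make a call of length $N+1$ at $\xi^{[2]}$, whose inputs $u_k$ are the points $\tilde x_k$ of stage 1. Continue in the same way up to stage $T$. These additional calls are not needed to compute $\bar x^1$.

We mark the quantities of the call at $\xi^{[t]}$ with a superscript $t$. We write $x_k=(x_k^1,\dots,x_k^T)$ and $y_k=(y_k^1,\dots,y_k^T)$, and we set

$$
(\bar x,\bar y):=W^{-1}\sum_{k=1}^Nw_k(x_k,y_k).
$$

Let $\omega_k^t$ be the seed consumed in step 4 of iteration $k$ of the call at $\xi^{[t]}$, including all recursive calls made there. These seeds are independent of each other and of $\xi^{[T]}$. Put

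$$
\mathcal G_t:=\sigma(\xi^{[t]},\ \omega_i^s:s\le t,\ i\le N),\qquad
\mathcal H_{t,k}:=\sigma(\xi^{[t]},\ \omega_i^s:s\le t,\ i<k).
$$

By induction, $x^t_{k-1}$, $\tilde x_k^t$, $y_k^t$ and $d_k^t$ are $\mathcal H_{t,k}$-measurable. They are square integrable, by (A1) and the nonexpansiveness of the projection in step 2. Define the estimation errors

$$
\zeta_k^t:=G_k^t-\mathbb E[(B^{t+1})^\top y_k^{t+1}\mid\mathcal G_t]\quad(t<T),\qquad\zeta_k^T:=0.
$$

**Lemma 3.** *For $t<T$ we have $\mathbb E[\zeta_k^t\mid\mathcal H_{t,k}]=0$ and*

$$
\sum_{k=1}^N|\zeta_k^t|^2\le\frac{2\mathcal B_{t+1}^2}{m_{t+1}\theta}\sum_{k=1}^N|d_k^{t+1}|^2 .
$$

*Proof.* Fix $j\le k$. The vector $z_j:=(B^{t+1})^\top d_j^{t+1}$ is a function of two groups of variables. The first is $(\xi^{[t]},\tilde x_1^t,\dots,\tilde x_j^t)$, which is $\mathcal H_{t,k}$-measurable. The second consists of $\xi^{t+1}$ and the seeds of stage $t+1$, whose conditional law given $\mathcal G_t$ depends only on $\xi^{[t]}$. Hence $z_j$ has the same conditional law given $\mathcal G_t$ as given $\mathcal H_{t,k}$.

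Each call of length $j$ in step 4 evaluates the same function, with the same first group and a fresh copy of the second. Given $\mathcal H_{t,k}$, the vectors $g_{k1},\dots,g_{kk}$ are therefore independent, and $g_{kj}$ is a Poisson sum of independent copies of $z_j$.

A Poisson sum with rate $\lambda$ of copies of a vector $z$ has mean $\lambda\mathbb Ez$ and total variance $\lambda\mathbb E\|z\|^2$. The formula for the mean and (2.5) give

$$
\mathbb E[G_k^t\mid\mathcal H_{t,k}]=\sum_{j\le k}a_{k-j}\,\mathbb E[z_j\mid\mathcal G_t]=\mathbb E[(B^{t+1})^\top y_k^{t+1}\mid\mathcal G_t].
$$

The formula for the variance gives

$$
|\zeta_k^t|^2=\sum_{j\le k}\frac{a_{k-j}^2}{\lambda^{t+1}_{k-j}}\,|z_j|^2. \tag{2.6}
$$

Now sum over $k$. We have $|z_j|\le\mathcal B_{t+1}|d_j^{t+1}|$, and (2.4) gives $\sum_{i\ge0}a_i^2/\lambda_i^{t+1}=2/(m_{t+1}\theta)$. ∎

The next estimate is the core of the analysis. Its right-hand side contains no variance term.

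**Proposition 4.** *Assume (A1). Suppose that, for all relevant $t$ and $k$,*

$$
\text{(a) }\ \kappa_t(w_{k+1}^2-w_k^2)\le\mu_tw_k,\qquad
\text{(b) }\ \frac{\mathcal A_t^2}{\eta_t}+\frac{\mathcal B_{t+1}^2}{\eta_{t+1}}\le\frac{\kappa_t}4,\qquad
\text{(c) }\ m_t\theta^2\kappa_{t-1}\eta_t\ge4\mathcal B_t^2, \tag{2.7}
$$

*where the second term in (b) is absent for $t=T$. Let $x$ be a policy, and let $y^t\in Z^t$ be random vectors with $|y^t|\le Y_t$. Then*

$$
L(\bar x,y)-L(x,\bar y)\le\mathcal R:=\frac1W\sum_{t=1}^T\Big(\frac{\kappa_t}2D_t^2+\eta_tY_t^2\Big). \tag{2.8}
$$

*Proof.* All sums over $k$ run from 1 to $N$. Put $s_k:=w_k(x_k-x_{k-1})$, so that $s_0=0$ and $w_k(x_k-\tilde x_k)=s_k-s_{k-1}$. Expanding $L$ gives

$$
\sum_kw_k[L(x_k,y)-L(x,y_k)]=I_1+I_2+I_3,
$$

where

$$
\begin{aligned}
I_1&:=\sum_kw_k\big[F(x_k)-F(x)-\langle\!\langle\mathbf A(x_k-x),y_k\rangle\!\rangle\big],\\
I_2&:=\sum_kw_k\langle\!\langle b-\mathbf A\tilde x_k,\ y-y_k\rangle\!\rangle,\\
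I_3&:=-\sum_k\langle\!\langle\mathbf A(s_k-s_{k-1}),\ y-y_k\rangle\!\rangle .
\end{aligned}
$$

*The primal term.* The objective in step 5 is strongly convex with modulus $\kappa_tw_k^2+\mu_tw_k$, which is at least $\kappa_tw_{k+1}^2$ by (a). Hence

$$
\begin{aligned}
&w_k\big[h^t(x_k^t,c^t)-h^t(x^t,c^t)+\langle G_k^t-(A^t)^\top y_k^t,\ x_k^t-x^t\rangle\big]\\
&\qquad\le\tfrac{\kappa_t}2\big[w_k^2\|x^t-x_{k-1}^t\|^2-w_{k+1}^2\|x^t-x_k^t\|^2-\|s_k^t\|^2\big].
\end{aligned}
$$

The vector $x_k^t-x^t$ is $\mathcal G_t$-measurable, and $x_{k-1}^t-x^t$ is $\mathcal H_{t,k}$-measurable. For $t<T$, Lemma 3 therefore yields

$$
w_k\mathbb E\langle G_k^t,x_k^t-x^t\rangle=w_k\mathbb E\langle y_k^{t+1},B^{t+1}(x_k^t-x^t)\rangle+\mathbb E\langle\zeta_k^t,s_k^t\rangle .
$$

Take expectations in the preceding inequality and sum over $t$ and $k$. Use $-\langle\zeta,s\rangle\le\frac{\kappa_t}4\|s\|^2+\frac1{\kappa_t}\|\zeta\|^2$, and then Lemma 3 with (c). This gives

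$$
\begin{aligned}
I_1&\le\sum_t\Big[\frac{\kappa_t}2D_t^2-\frac{\kappa_t}4\sum_k|s_k^t|^2+\frac1{\kappa_t}\sum_k|\zeta_k^t|^2\Big]\\
&\le\sum_t\Big[\frac{\kappa_t}2D_t^2-\frac{\kappa_t}4\sum_k|s_k^t|^2+\frac{\theta\eta_t}2\sum_k|d_k^t|^2\Big].
\end{aligned}\tag{2.9}
$$

*The dual term.* The objective in step 2 is strongly convex with modulus $(1+\theta)\eta_t$. Omitting the superscript $t$, we obtain

$$
\begin{aligned}
w_k\langle b-\mathbf A\tilde x_k,\,y-y_k\rangle\le{}&\tfrac{\eta_t}2\big[\|y-y_{k-1}\|^2-\|y-y_k\|^2-\|y_k-y_{k-1}\|^2\big]\\
&+\tfrac{\theta\eta_t}2\big[\|y-\hat y_{k-1}\|^2-\|y-y_k\|^2-\|d_k\|^2\big].
\end{aligned}
$$

Since $\hat y_k=(1-\theta)\hat y_{k-1}+\theta y_k$, convexity of the squared norm gives

$$
\theta\big[\|y-\hat y_{k-1}\|^2-\|y-y_k\|^2\big]\le\|y-\hat y_{k-1}\|^2-\|y-\hat y_k\|^2 .
$$

The distances to $y$ thus telescope in both brackets. Put $\Delta_k:=y_{k+1}-y_k$ for $k<N$ and $\Delta_N:=y-y_N$. As $y_0=\hat y_0=0$,

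$$
I_2\le\sum_t\Big[\eta_tY_t^2-\frac{\eta_t}2\sum_k|\Delta_k^t|^2-\frac{\theta\eta_t}2\sum_k|d_k^t|^2\Big]. \tag{2.10}
$$

*The coupling term.* Summation by parts gives $I_3=-\sum_k\langle\!\langle\mathbf As_k,\Delta_k\rangle\!\rangle$. Moreover,

$$
|(\mathbf As_k)^t|^2\le2\mathcal A_t^2|s_k^t|^2+2\mathcal B_t^2|s_k^{t-1}|^2,
$$

where the last term is absent for $t=1$. Young's inequality and (b) give

$$
I_3\le\sum_t\sum_k\Big[\frac{\eta_t}2|\Delta_k^t|^2+\frac{\kappa_t}4|s_k^t|^2\Big]. \tag{2.11}
$$

When (2.9), (2.10) and (2.11) are added, all terms in $s_k$, $d_k$ and $\Delta_k$ cancel. Divide by $W$, and use that $L$ is convex in its first argument and affine in its second. ∎

### 2.4 Convergence analysis for MLPD

It remains to choose the parameters.

**Theorem 5.** *Let $\epsilon>0$ and $N\ge T\max\{1,\ \sqrt8\max_t\Lambda_tD_t/\epsilon\}$. Set*

$$
w_k=1\ \ (k\ge1),\qquad\kappa_t=\frac{\epsilon N}{TD_t^2},\qquad\eta_t=\frac{\epsilon N}{2TY_t^2},\qquad m_t=\frac{8M_t^2D_{t-1}^2}{\epsilon^2}.
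$$

*Then $\Phi(\bar x)\le f^*+\epsilon$, and $\bar x^1$ is an $\epsilon$-solution of (1.1). If $\epsilon\le2M_tD_{t-1}$ for $t=2,\dots,T$, the expected number of samples is at most*

$$
15\prod_{t=2}^T\frac{60\,M_t^2D_{t-1}^2}{\epsilon^2}.
$$

*Proof.* Condition (2.7a) is trivial. Condition (2.7b) reads $2T\Lambda_t^2/(\epsilon N)\le\epsilon N/(4TD_t^2)$, which holds by the choice of $N$. Since $\theta=T/N$, condition (2.7c) holds with equality. Also $W=N$, so $\mathcal R=\epsilon$.

Apply Proposition 4 with $x=x_*$. Since $x_*$ is feasible and $\bar y^t\in K_*^t$, we have $L(x_*,\bar y)\le f^*$. Maximizing over $y$ and using (2.3) gives $\Phi(\bar x)\le f^*+\epsilon$. The remaining claims follow from Lemmas 1 and 2, because $m_t\ge2$ and $8e^2<60$. ∎

Several remarks are in order.

First, each call performs at most $N+1$ iterations, and $N=O(T/\epsilon)$ suffices. With uniformly bounded stage constants, the expected number of proximal steps is thus $T(C/\epsilon)^{2T-1}$, compared with $(CT/\epsilon)^{2T-1}$ for DSA. The sample bound does not involve $\|A^t\|$. The tree is traversed once, depth first. The price is memory: $O(TN)$ vectors are stored, against $O(T)$ for DSA.

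Second, $\bar x$ is an implementable policy. Once $\xi^t$ is observed, one further call produces $\bar x^t$. If the method is run with $2Y_t$ in place of $Y_t$, then Theorem 5 and Lemma 1 give both $F(\bar x)\le f^*+\epsilon$ and $\sum_tY_t|r_t(\bar x)|\le\epsilon$.

Third, the additional Lipschitz convex costs allowed in [8, Section 4] can be included in $h^t$. This changes the effort in step 5 but not the number of samples.

## 3 Multi-stage problems with strongly convex objectives

We now suppose that all $\mu_t$ are positive. The costs and value functions may still be nonsmooth.

### 3.1 Convergence analysis under strong convexity

The algorithm is unchanged, except that the weights now increase.

**Theorem 6.** *Let $\epsilon>0$, and let $N\ge T$ satisfy*

$$
N^2\ge\frac1\epsilon\max\Big\{36T\max_t\frac{\Lambda_t^2}{\mu_t},\ \sum_t\mu_tD_t^2\Big\}.
$$

*Set*

$$
w_k=k,\qquad\kappa_t=\frac{\mu_t}3,\qquad\eta_t=\frac{\epsilon N^2}{3TY_t^2},\qquad m_t=\frac{36M_t^2}{T\mu_{t-1}\epsilon}.
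$$

*Then $\Phi(\bar x)\le f^*+\epsilon$, and $\bar x^1$ is an $\epsilon$-solution of (1.1). If $\epsilon\le18M_t^2/(T\mu_{t-1})$ for $t=2,\dots,T$, the expected number of samples is at most*

$$
15\prod_{t=2}^T\frac{267\,M_t^2}{T\mu_{t-1}\epsilon}.
$$

*Proof.* Condition (2.7a) reads $(2k+1)/3\le k$, which is true for $k\ge1$. Condition (2.7b) reads $3T\Lambda_t^2/(\epsilon N^2)\le\mu_t/12$, which holds by the choice of $N$. Condition (2.7c) holds with equality. Since $W\ge N^2/2$,

$$
\mathcal R\le\frac{\sum_t\mu_tD_t^2}{3N^2}+\frac{2\epsilon}3\le\epsilon .
$$

We conclude as in Theorem 5, using $36e^2<267$. ∎

The horizon appears here in the denominator of the branching factor, whereas in DSA it appears in the numerator.

### 3.2 Long horizons

Once $T$ reaches the order of $M^2/(\mu\epsilon)$, the branching factor in Theorem 6 is a constant. Stages beyond that point can be ignored.

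**Proposition 7.** *Suppose that $\mu_t\ge\mu>0$, $M_t\le M$, and $\|y_*^t\|\le Y_t$ almost surely for all $t$ and $u$. Let $H$ be an even integer with $2\le H<T$, and put $\epsilon:=32M^2/(\mu H)$. Run MLPD on the first $H$ stages, with the parameters of Theorem 6 for horizon $H$ and with*

$$
Z^t=\{y\in K_*^t:\|y\|\le Y_t\}.
$$

*Then $\bar x^1$ is a $2\epsilon$-solution of the $T$-stage problem, and the expected number of samples is at most $e^{3H}$.*

*Proof.* We have $m_t\le9/8$, so Lemma 2 bounds the expected number of samples by $e^{2H}2^H\le e^{3H}$.

By (2.2), $\Psi_H(x)$ is the maximum of the $H$-stage Lagrangian over random $y^t\in Z^t$. Proposition 4 does not use (A2), so it applies to the truncated problem and gives

$$
\Psi_H(\bar x)\le\Psi_H(x)+\epsilon \tag{3.1}
$$

for every policy $x$. Averaging over seeds extends (3.1) to every randomized policy $x$.

For $t\le H$, put $\delta_t:=M|\bar x^t-x_*^t|$ and consider the spliced policies

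$$
z=(\bar x^1,\dots,\bar x^t,x_*^{t+1},\dots,x_*^T),\qquad z'=(x_*^1,\dots,x_*^t,\bar x^{t+1},\dots,\bar x^H).
$$

Splicing changes the penalty of stage $t+1$ by at most $\delta_t$. Hence

$$
\Psi_T(z)\le\Psi_t(\bar x)+f^*-\Psi_t(x_*)+\delta_t,\qquad
\Psi_H(z')\le\Psi_t(x_*)+\Psi_H(\bar x)-\Psi_t(\bar x)+\delta_t .
$$

By Lemma 1, $x_*$ minimizes the $\mu$-strongly convex functional $\Psi_T$ over randomized policies. Adding the two inequalities and applying (3.1) to $z'$, we get

$$
\frac{\mu}{2M^2}\sum_{s\le t}\delta_s^2\le\Psi_T(z)-f^*\le\epsilon+2\delta_t. \tag{3.2}
$$

If $2\delta_t\le\epsilon$ for some $t\le H$, then Lemma 1 applied to $z$ proves the claim.

Suppose instead that $2\delta_t>\epsilon$ for all $t\le H$. Put $\alpha:=\mu/(8M^2)$ and $P_t:=\alpha\sum_{s\le t}\delta_s^2$. Then (3.2) gives $0<P_t\le\delta_t$. For $t\ge2$ it follows that

$$
P_t-P_{t-1}=\alpha\delta_t^2\ge\alpha P_tP_{t-1},\qquad\text{that is,}\qquad\frac1{P_{t-1}}-\frac1{P_t}\ge\alpha .
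$$

Summing over $H/2<t\le H$ yields $1/P_{H/2}>\alpha H/2$. On the other hand, $P_{H/2}>\alpha H\epsilon^2/8$. Multiplying these two bounds gives $1>(\alpha H\epsilon/4)^2=1$, a contradiction. ∎

## 4 Lower bounds and optimal accuracy

This section shows that Theorems 5 and 6 are sharp. An *algorithm* is any randomized, adaptive procedure that knows the sets $X^t$ and $K^t$, the functions $h^t$ and the constants in (A1)–(A2). It learns about the distribution only by sampling, and its computation is unrestricted.

The proof uses the standard observation that an unseen random sign cannot be predicted. We hide one sign at each leaf of a scenario tree and let the first-stage decision bet on all of them. Rescaling at each stage keeps the radii and multipliers bounded, with no loss as the tree gets deeper.

Fix integers $q_2,\dots,q_T\ge1$, radii $R_t>0$, moduli $\mu_t\ge0$, and a number $\gamma>0$ with $\beta:=\sum_t\mu_tR_t^2\le\gamma$. Let $n_t:=\prod_{s>t}q_s$, so that $n_T=1$. For each $\sigma\in\{\pm1\}^{n_1}$, define an instance as follows.

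- Let $X^t=R_tn_t^{-1/2}[-1,1]^{n_t}$ and $x_0^t=0$. Write $p^t:=\sqrt{n_t}\,x^t/R_t\in[-1,1]^{n_t}$.
- Let $K^t=\{0\}$ and $b^t=0$ for all $t$, and let $A^1=0$.
- At stage $t\ge2$, draw an independent index $i_t$, uniform on $\{1,\dots,q_t\}$. The matrix $B^t$ selects the $i_t$-th of the $q_t$ consecutive blocks of length $n_t$, and $A^t=\frac{R_{t-1}}{R_t\sqrt{q_t}}I$. The constraint then says that $p^t$ equals the $i_t$-th block of $p^{t-1}$.
- Let $h^t(x,c^t)=\frac{\mu_t}2\|x\|^2+\langle c^t,x\rangle$, with $c^t=0$ for $t<T$ and $c^T=-\gamma\sigma_J/R_T$. Here $J$ is the coordinate of $\mathbb R^{n_1}$ selected by $(i_2,\dots,i_T)$.

**Lemma 8.** *These instances satisfy (A1)–(A2) with $D_t=R_t$, $\mathcal B_t=1$, and*

$$
\|y_*^t\|\le(\gamma+\beta)\sqrt{q_t}/R_{t-1}\qquad(t\ge2).
$$

*If an algorithm draws at most $S$ samples in expectation on each of them, then on at least one of them*

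$$
\mathbb E f(\bar x^1)-f^*\ge(\gamma-\beta/2)(1-S/n_1).
$$

*Proof.* Let $\sigma^t\in\{\pm1\}^{n_t}$ be the block of $\sigma$ selected by $(i_2,\dots,i_t)$, and let $\beta_t:=\sum_{s\ge t}\mu_sR_s^2$. Every $u\in X^{t-1}$ has exactly one feasible successor. Backward induction gives

$$
h^t(x^t,c^t)+v^{t+1}(x^t,\xi^{[t]})=\frac1{n_t}\sum_{i=1}^{n_t}\Big[\frac{\beta_t}2(p_i^t)^2-\gamma\sigma_i^tp_i^t\Big]. \tag{4.1}
$$

On $X^t$, the gradient of (4.1) with respect to $x^t$ has norm at most $(\gamma+\beta)/R_t$. For $t\ge2$, let $y_*^t$ be $(A^t)^{-1}$ times this gradient at the feasible point. Then (2.1) holds by convexity, and the stated bound on $\|y_*^t\|$ follows. At stage 1 we take $y_*^1=0$.

For $t=1$, each summand in (4.1) has minimum $\beta/2-\gamma$ over $[-1,1]$, because $\beta\le\gamma$. Thus $f^*=\beta/2-\gamma$.

Now draw $\sigma$ uniformly at random. Each sample reveals at most one of its coordinates. Given the algorithm's seed and all its observations, every unrevealed sign is still uniform. The corresponding summand therefore has nonnegative conditional mean, which exceeds its minimum by at least $\gamma-\beta/2$. The expected number of unrevealed signs is at least $n_1-S$. Hence the bound holds on average over $\sigma$, and so for some $\sigma$. ∎

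**Theorem 9.** *Fix $T\ge2$, $\epsilon>0$ and positive numbers $M_t$, $D_t$, $\mu_t$. Consider an algorithm that draws at most $S$ samples in expectation on every instance.*

*(a) If it finds an $\epsilon$-solution of every linear instance with constants $M_t$ and $D_t$, then*

$$
S\ge\frac12\prod_{t=2}^T\Big\lfloor\frac{M_t^2D_{t-1}^2}{4\epsilon^2}\Big\rfloor .
$$

*(b) If it finds an $\epsilon$-solution of every strongly convex instance with constants $M_t$ and $\mu_t$, then*

$$
S\ge\frac12\prod_{t=2}^T\Big\lfloor\frac{M_t^2}{16\,T\mu_{t-1}\epsilon}\Big\rfloor .
$$

*Proof.* Let $q_t$ be the factor with index $t$ in the relevant product. If some $q_t$ is zero, there is nothing to prove.

For (a), use the construction with zero moduli, $R_t=D_t$ and $\gamma=2\epsilon$. For (b), use $R_t^2=4\epsilon/(T\mu_t)$ and $\gamma=\beta=4\epsilon$. In both cases, $(\gamma+\beta)\sqrt{q_t}/R_{t-1}\le M_t$ and $\gamma-\beta/2=2\epsilon$. Lemma 8 gives $\epsilon\ge2\epsilon(1-S/n_1)$, that is, $S\ge n_1/2$. ∎

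We finally express the results in terms of accuracy. Consider $T$-stage instances with $\|y_*^t\|\le Y_t$ almost surely and $M_t\le M$. Let $\mathcal E_{\rm c}(S,T)$ be the infimum of those $\epsilon$ for which some algorithm, using at most $S$ samples in expectation, finds an $\epsilon$-solution of every such instance with $D_t\le D$. Define $\mathcal E_{\rm sc}(S,T)$ in the same way, with the condition $\mu_t\ge\mu$ in place of $D_t\le D$.

**Corollary 10.** *For all $T\ge2$ and $S\ge2$,*

$$
\mathcal E_{\rm c}(S,T)\asymp MD\,S^{-\frac1{2(T-1)}},\qquad
\mathcal E_{\rm sc}(S,T)\asymp\frac{M^2}{\mu}\cdot\frac{S^{-\frac1{T-1}}}{\min\{T,\ln S\}},
$$

*where $\asymp$ denotes equality up to absolute constant factors.*

*Proof.* Put $\varrho:=S^{1/(T-1)}>1$ and $q:=\lfloor2\varrho\rfloor+1\le3\varrho$. Since $\frac12q^{T-1}>S$, Theorem 9 gives

$$
\mathcal E_{\rm c}\ge\frac{MD}{2\sqrt{3\varrho}},\qquad\mathcal E_{\rm sc}\ge\frac{M^2}{48\,T\mu\varrho}. \tag{4.2}
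$$

*Case 1: $\varrho\ge4e^4$.* Here $\ln S\ge T$. The number $m:=\varrho/(2e^4)$ satisfies $m\ge2$ and $2e^{2T}m^{T-1}\le S$. Lemma 2 and Theorems 5 and 6 give

$$
\mathcal E_{\rm c}\le MD\sqrt{8/m},\qquad\mathcal E_{\rm sc}\le\frac{36M^2}{T\mu m}.
$$

These bounds match (4.2).

*Case 2: $\varrho<4e^4$.* Here $\ln S<6T$, so we must show that $\mathcal E_{\rm c}\asymp MD$ and $\mathcal E_{\rm sc}\asymp M^2/(\mu\ln S)$.

Apply (2.1) at a point that is optimal for another input $u'$, and take expectations. This shows that $v^2$ is $M$-Lipschitz on $X^1$. A minimizer of $h^1$ over the first-stage feasible set requires no samples. Its error is at most $2MD$ in the convex case, and at most $\max_{r\ge0}(Mr-\mu r^2/2)=M^2/(2\mu)$ in the strongly convex case. Together with (4.2), this settles $\mathcal E_{\rm c}$. It also gives the upper bound on $\mathcal E_{\rm sc}$ when $\ln S<12$.

When $\ln S\ge12$, let $H$ be the largest even integer not exceeding $\frac16\ln S$. Then $\frac1{12}\ln S\le H<T$ and $e^{3H}\le S$. Proposition 7 gives $\mathcal E_{\rm sc}\le64M^2/(\mu H)$.

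For the lower bound on $\mathcal E_{\rm sc}$, put $T':=\min\{T,\lceil\ln S\rceil+1\}$. Any $T'$-stage instance can be padded to $T$ stages with $X^t=\{0\}$ and zero data. Since $S^{1/(T'-1)}\le4e^4$ and $T'=O(\ln S)$, the bound (4.2) for horizon $T'$ completes the proof. ∎

## 5 Conclusion

Running one primal-dual iteration over all stages, with multilevel estimates of the dual variables, removes the factor $T^{2(T-1)}$ from both sample bounds of dynamic stochastic approximation. The resulting accuracy is optimal up to an absolute constant, uniformly in the horizon and the budget.

The guarantees hold in expectation, and the parameters require bounds on the Lagrange multipliers. The lower bounds use high-dimensional decisions and dependent data, so they do not rule out faster methods for more structured problems. We leave open the exact constant in the base of the exponential, and whether the same bounds can be reached while storing only $O(T)$ vectors.
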